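# Sharp Averaging Times for the Explicit Split Equilibrium and Semigroup Scheme at the Critical Step Size

Claude

*Autonomous unpublished manuscript*

Zhou and Zhao studied an explicit scheme for a split equilibrium problem and a nonexpansive semigroup with step size $\delta<1/L$, where $L=\|A\|^2$. We show that at the largest possible step, $\delta=2/L$, averaging the semigroup for too long can destroy convergence. Let $\alpha_n$, $r_n$, $s_n$ be the viscosity weights, resolvent parameters and averaging times. Assume that they satisfy regularity conditions which hold for the usual power laws, and that $A$ has rank at least three. If $r_n\to r>0$, convergence is guaranteed exactly when $\alpha_ns_n\to0$ or $L$ is not an eigenvalue of $A^*A$. If $r_n\to0$ and $L$ is outside the essential spectrum of $A^*A$, the cubic condition $\alpha_ns_n=o(r_n^3)$ is sufficient. It is necessary when $L$ is a multiple eigenvalue, and $\alpha_ns_n=O(r_n^3)$ is necessary when $L$ is simple. If $r_n\to0$ and $L$ is in the essential spectrum, no choice of parameters guarantees convergence.

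## 1. Introduction

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, the operator $A:H_1\to H_2$ is bounded, linear and nonzero, and $L=\|A\|^2$. For a bifunction $F$ on $C\times C$, write $EP(F)$ for the set of $x\in C$ with $F(x,y)\ge0$ for all $y\in C$ [1]. Given $F_1$ on $C\times C$ and $F_2$ on $Q\times Q$, the split equilibrium problem [2] has the solution set
$$\Omega=\{x\in EP(F_1):Ax\in EP(F_2)\}.$$

A nonexpansive semigroup $S=(T(t))_{t\ge0}$ on $C$ consists of nonexpansive self-maps of $C$ with continuous orbits, $T(0)=I$ and $T(s+t)=T(s)T(t)$. We write $\mathrm{Fix}(S)$ for its common fixed points and put
$$\Gamma=\mathrm{Fix}(S)\cap\Omega,\qquad \sigma_su=\frac1s\int_0^sT(t)u\,dt .$$

In 2014, building on the implicit method of Kazmi and Rizvi [3], Zhou and Zhao [4] proposed the scheme
$$\begin{aligned}u_n&=T^{F_1}_{r_n}\big(x_n+\delta A^*(T^{F_2}_{r_n}-I)Ax_n\big),\\ x_{n+1}&=P_C\big[\alpha_n\gamma f(x_n)+(I-\mu\alpha_nB)\sigma_{s_n}u_n\big].\end{aligned}\tag{1}$$
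Here $T_r^F$ is the resolvent of $F$, $f$ is a contraction and $B$ is strongly monotone and Lipschitzian. For $\delta<1/L$, $r_n\to r>0$ and $s_n\to\infty$, their theorem gives strong convergence to the point $x^*\in\Gamma$ satisfying
$$\langle\gamma f(x^*)-\mu Bx^*,z-x^*\rangle\le0,\qquad\forall z\in\Gamma.\tag{2}$$
The growth of $s_n$ is not restricted.

More is known when there is no semigroup. In 2012, Byrne et al. [5] allowed all $\delta<2/L$ in a Halpern method for split null points. At $\delta=2/L$ the split step is still nonexpansive, so for constant $r_n$ its Halpern iteration falls under Wittmann's theorem [6].

In 2026, Sulaver [7] let $r_n\to0$ in viscosity methods for equilibrium and split fixed point problems. The sharp condition found there is $\alpha_n=o(r_n^2)$, for split steps bounded away from the critical value.

We ask how far the theorem of [4] can be extended. Call the parameters $(\delta,\alpha_n,r_n,s_n)$ *admissible for $A$* if (1) converges strongly to $x^*$ for every starting point and every choice of the other data allowed in Section 3. Steps $\delta>2/L$ are never admissible. Steps $\delta<2/L$ are admissible when $\alpha_n=o(r_n^2)$, as [5, 7] suggest.

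Our contribution concerns $\delta=2/L$. There the split step can act as a reflection or a rotation, and a nonlinear semigroup can undo it almost exactly. For $\operatorname{rank}A\ge3$ and regular parameters (see Corollary 12), admissibility is as follows.

| Position of $L$ in the spectrum of $A^*A$ | $r_n\to r>0$ | $r_n\to0$ |
|---|---|---|
| not an eigenvalue | always | never |
| eigenvalue in the essential spectrum | iff $\alpha_ns_n\to0$ | never |
| isolated, of finite multiplicity $\ge2$ | iff $\alpha_ns_n\to0$ | iff $\alpha_ns_n=o(r_n^3)$ |
| isolated and simple | iff $\alpha_ns_n\to0$ | if $\alpha_ns_n=o(r_n^3)$, only if $\alpha_ns_n=O(r_n^3)$ |

The gap between $o$ and $O$ in the last entry is left open. Section 3 proves the convergence statements, and Section 4 constructs the counterexamples for each given $A$.

## 2. Preliminaries

The essential spectrum of a self-adjoint operator is its spectrum with the isolated eigenvalues of finite multiplicity removed. Away from zero, $A^*A$ and $AA^*$ have the same eigenvalues and the same essential spectrum.

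**Assumption 1** (see [1]). Each bifunction $F$ satisfies, on its domain:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2** (see [8]). *For $r>0$ and every $x$ there is exactly one $z=T_r^Fx\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The map $T_r^F$ is firmly nonexpansive, and its fixed point set is $EP(F)$.*

For $z\in C$, write $m\in M_Fz$ if $F(z,y)\ge\langle m,y-z\rangle$ for all $y\in C$. By (A2), $M_F$ is monotone. Since $T_r^F=(I+rM_F)^{-1}$ is everywhere defined, $M_F$ is maximal monotone. Its zeros form $EP(F)$, and the resolvent identity gives
$$\|T^F_{r'}x-T^F_rx\|\le|1-r'/r|\,\|x-T_r^Fx\|.\tag{3}$$

**Lemma 3** (see [9]). *If $\mathrm{Fix}(S)\ne\emptyset$, $\{u_n\}\subset C$ is bounded and $s_n\to\infty$, then $(I-T(h))\sigma_{s_n}u_n\to0$ for each $h\ge0$. Hence, by demiclosedness, all weak cluster points of $\{\sigma_{s_n}u_n\}$ lie in $\mathrm{Fix}(S)$.*

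**Lemma 4** (see [10] and [11, Chapters III and IV]).

1. *For a nonexpansive semigroup on $C$, the set $C_0$ of points $z$ with $K_z:=\sup_{t>0}\|T(t)z-z\|/t<\infty$ is dense in $C$.*
2. *If $M$ is maximal monotone, then $\overline{\operatorname{dom}M}$ is convex and carries a nonexpansive semigroup with the following property: every Lipschitz curve with $z(0)\in\operatorname{dom}M$ and $z'(t)\in-Mz(t)$ a.e. satisfies $z(t)=T(t)z(0)$.*

The exponent $3$ comes from the next lemma.

**Lemma 5.** *Let $u\in C$, $s>0$ and $v=\int_0^s\|T(t)u-\sigma_su\|^2dt$. Then*

1. *$\|\sigma_su-p\|^2+v/s\le\|u-p\|^2$ for $p\in\mathrm{Fix}(S)$;*
2. *$\|\sigma_hu-\sigma_su\|^2\le v/h$ for $0<h\le s$;*
3. *$\|\sigma_su-z\|\le\|u-z\|+(1+K_z)v^{1/3}$ if $z\in C_0$ and $v\le s^3$.*

*Proof.* The left side of the first inequality is the mean of $\|T(t)u-p\|^2$ over $[0,s]$. The second is Jensen's inequality. For the third, $\|T(t)u-z\|\le\|u-z\|+K_zt$ gives
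$$\|\sigma_su-z\|\le\|u-z\|+K_zh+\sqrt{v/h}.$$
Take $h=v^{1/3}$, or let $h\downarrow0$ if $v=0$. □

**Definition 6.** Let $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Finite intervals $I_j\subset\mathbb N$ are *windows of mass* $\nu\in(0,\infty)$ if $\min I_j\to\infty$ and $\sum_{n\in I_j}\alpha_n\to\nu$. For numbers or vectors $\xi_n$, put
$$E_j[\xi_n]=\sum_{n\in I_j}\alpha_n\xi_n\Big/\sum_{n\in I_j}\alpha_n.$$

If $\lambda_n\to0$, $\sum_{I_j}|\lambda_{n+1}-\lambda_n|\to0$ and $\{\xi_n\}$ is bounded, summation by parts gives
$$\sum_{n\in I_j}\lambda_n(\xi_{n+1}-\xi_n)\to0.\tag{4}$$

**Lemma 7.** *Let $d_n\ge0$ and $c_n$ be bounded, let $\kappa>0$, and suppose $d_{n+1}\le(1-\kappa\alpha_n)d_n+\alpha_nc_n$. If $d_n\not\to0$, there are windows with $\liminf_jE_j[c_n]>0$.*

*Proof.* Let $|c_n|<K$ and $d_{N_j}\to d=\limsup d_n>0$. Choose windows $I_j=[N_j',N_j)$ of mass $\nu=d/(2K)$. Since $d_{n+1}\le d_n+K\alpha_n$, we have $d_n\ge d/2-o(1)$ on $I_j$. Therefore
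$$\sum_{I_j}\alpha_nc_n\ge d_{N_j}-d_{N_j'}+\kappa\sum_{I_j}\alpha_nd_n\ge\kappa\nu d/2-o(1).\qquad\square$$

## 3. The Explicit Iterative Method up to the Critical Step

The data are as in [4]. The bifunctions satisfy Assumption 1, $S$ is a nonexpansive semigroup on $C$, and $\Gamma\ne\emptyset$. The map $f:H_1\to H_1$ is a $\beta$-contraction, and $B:H_1\to H_1$ is $\eta$-strongly monotone and $\theta$-Lipschitzian. The constants satisfy
$$0<\mu<2\eta/\theta^2,\qquad 0<\gamma\beta<\tau:=\mu(\eta-\mu\theta^2/2).$$
Then (2) has a unique solution, and $I-\mu\alpha B$ is $(1-\alpha\tau)$-Lipschitzian for $0<\alpha<1$.

Unless stated otherwise, $r_n,s_n>0$, $r_n\to r\in[0,\infty)$, $s_n\to\infty$, and

- (a) $\alpha_n\in(0,1)$ and $\alpha_n\to0$;
- (b) $\sum\alpha_n=\infty$ (misprinted in [4] as $\sum\alpha_n=0$);
- (c) $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_n/\alpha_{n+1}\to1$.

**Theorem 8.** *The sequences $\{x_n\}$ and $\{u_n\}$ in (1) converge strongly to $x^*$ in each of the following cases:*

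- *(C1) $0<\delta<2/L$ and $\alpha_n/r_n^2\to0$;*
- *(C2) $\delta=2/L$, $r>0$, and $L$ is not an eigenvalue of $A^*A$;*
- *(C3) $\delta=2/L$, $r>0$, and $\alpha_ns_n\to0$;*
- *(C4) $\delta=2/L$, $r=0$, $L$ is not in the essential spectrum of $A^*A$, $\{\alpha_n\}$ and $\{r_n\}$ are nonincreasing, and $\alpha_ns_n/r_n^3\to0$.*

*Proof.* In every case $\alpha_n/r_n^2\to0$. The letter $K$ denotes constants independent of $n$ and $j$. Put $p=x^*$, $g=\gamma f(p)-\mu Bp$, $\kappa=\tau-\gamma\beta$, and
$$W_\rho=I-\delta A^*(I-T_\rho^{F_2})A,\qquad D=2I-\delta AA^*.$$
Since $\delta L\le2$, we have $0\le D\le2I$. Since $I-T_\rho^{F_2}$ is firmly nonexpansive, $W_\rho$ is nonexpansive. Write
$$b_n=T^{F_2}_{r_n}Ax_n,\qquad m_n=\frac{Ax_n-b_n}{r_n}\in M_{F_2}b_n,$$
$$w_n=W_{r_n}x_n=x_n-\delta r_nA^*m_n,\qquad y_n=\sigma_{s_n}u_n.$$

**(i) Energy estimates.** Expanding the square gives, for every $z\in H_1$,
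$$\|x_n-z\|^2-\|w_n-z\|^2=2\delta r_n\langle m_n,b_n-Az\rangle+\delta r_n^2\langle Dm_n,m_n\rangle.\tag{5}$$
Let $\ell_n=\|x_n-p\|^2-\|y_n-p\|^2$ and $v_n=\int_0^{s_n}\|T(t)u_n-y_n\|^2dt$. By (5) and Lemmas 2 and 5,
$$\ell_n\ge2\delta r_n\langle m_n,b_n-Ap\rangle+\delta r_n^2\langle Dm_n,m_n\rangle+\|u_n-w_n\|^2+v_n/s_n.\tag{6}$$
All four terms are nonnegative, the first because $0\in M_{F_2}Ap$. It follows that
$$\|x_{n+1}-p\|\le(1-\kappa\alpha_n)\|x_n-p\|+\alpha_n\|g\|.$$
So $x_n,w_n,u_n,y_n,b_n$ and $r_nm_n$ are bounded. Since $y_n\in C$,
$$\|x_{n+1}-y_n\|\le K\alpha_n,\qquad\ell_n\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+K\alpha_n.\tag{7}$$
Firm nonexpansiveness of $P_C$ gives
$$\|x_{n+1}-p\|^2\le(1-\kappa\alpha_n)\|x_n-p\|\,\|x_{n+1}-p\|+\alpha_n\langle g,x_{n+1}-p\rangle,$$
and hence
$$\|x_{n+1}-p\|^2\le(1-\kappa\alpha_n)\|x_n-p\|^2+2\alpha_n\langle g,x_{n+1}-p\rangle.\tag{8}$$

**(ii) Passage to windows.** As $\|u_n-p\|\le\|x_n-p\|$, it suffices to show $x_n\to p$. Suppose this fails. By (8) and Lemma 7, there are windows along which $E_j[x_{n+1}]\rightharpoonup q$ with $\langle g,q-p\rangle>0$. We shall prove $q\in\Gamma$, contradicting (2).

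By (c), (4) applies with $\lambda_n=\alpha_n$. Together with (7), this gives $E_j[x_n]\rightharpoonup q$ and $E_j[y_n]\rightharpoonup q$. By Lemma 3, for every $h\in H_1$,
$$\langle h,q\rangle\le\limsup_n\langle h,y_n\rangle\le\sup_{z\in\mathrm{Fix}(S)}\langle h,z\rangle.$$
Thus $q$ lies in the closed convex set $\mathrm{Fix}(S)$.

Summing (7) over $I_j$ gives $E_j[\ell_n/\alpha_n]\le K$. Therefore
$$E_j[\lambda_n\ell_n]\to0\quad\text{whenever }\lambda_n\ge0\text{ and }\alpha_n\lambda_n\to0.\tag{9}$$
By (6), (9) and Jensen's inequality,
$$E_j[\langle m_n,b_n-Ap\rangle]\to0,\quad E_j[\|Dm_n\|]\to0,\quad E_j[\|u_n-w_n\|/r_n]\to0.\tag{10}$$
Monotonicity of $M_{F_2}$ gives
$$\langle m_n,b-Ap\rangle\le\langle m,b-b_n\rangle+\langle m_n,b_n-Ap\rangle\quad\text{whenever }m\in M_{F_2}b.\tag{11}$$

**(iii) A criterion.** *If $E_j[r_nm_n]\rightharpoonup0$, then $q\in EP(F_1)$ and $E_j[b_n]\rightharpoonup Aq$. If also $E_j[m_n]\rightharpoonup0$, then $q\in\Gamma$.*

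The first hypothesis and (10) give $E_j[b_n]\rightharpoonup Aq$ and $E_j[u_n]\rightharpoonup q$. For $\zeta\in M_{F_1}z$ we have
$$\langle\zeta,z-u_n\rangle\ge\langle(w_n-u_n)/r_n,z-u_n\rangle.$$
Averaging yields $\langle\zeta,z-q\rangle\ge0$, so $0\in M_{F_1}q$ by maximality. Under the second hypothesis, averaging (11) gives $\langle m,b-Aq\rangle\ge0$, so $0\in M_{F_2}Aq$.

**(iv) Cases (C1) and (C2).** In (C1), $D$ is invertible, so $E_j[\|m_n\|]\to0$ and (iii) applies. In (C2), $\{m_n\}$ is bounded and $D$ is injective. By (10), the only weak cluster point of $E_j[m_n]$ is $0$. As $r_n\to r$, (iii) applies again.

**(v) Case (C3).** We use the barycenter argument of nonlinear ergodic theory (cf. [12]). Let $V=\sigma_1T_r^{F_1}W_r$, a nonexpansive map. By (3), $u_n-T_r^{F_1}W_rx_n\to0$. By Lemma 5 and (6), $\|\sigma_1u_n-y_n\|^2\le s_n\ell_n$ for large $n$. So (7) and (9) give $E_j[\|x_{n+1}-Vx_n\|]\to0$. Moreover,
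$$\|x_{n+1}-Vq\|^2\le\|x_n-q\|^2+K\|x_{n+1}-Vx_n\|.$$
Using (4), we obtain
$$\|q-Vq\|^2=\lim_jE_j\big[\|x_n-Vq\|^2-\|x_n-q\|^2\big]\le0.$$

Now apply (6) with $(q,r,1)$ in place of $(x_n,r_n,s_n)$, and drop the subscripts. Its left side is zero, so $v=0$, $u=w$ and $Dm=0$. The first equality gives $u=\sigma_1u=q$. Then $w=q$, so $q\in EP(F_1)$ and $A^*m=0$. Finally $2m=Dm=0$, so $Aq\in EP(F_2)$.

**(vi) Case (C4): normal directions.** For large $n$ we have $\alpha_n\le r_n^3\le1$. For $i=0,1,2$, monotonicity and the mean value theorem then give
$$\frac{\alpha_{n+1}}{r_{n+1}^i}-\frac{\alpha_n}{r_n^i}\le r_{n+1}^3\big(r_{n+1}^{-i}-r_n^{-i}\big)\le2(r_n-r_{n+1}).$$
So the null sequences $\alpha_n/r_n^i$ have bounded variation. By (4), for bounded $\{\xi_n\}$,
$$E_j[(\xi_{n+1}-\xi_n)/r_n^i]\to0,\qquad i=0,1,2.\tag{12}$$

Put $\varepsilon_n=\alpha_n+\ell_n^{1/2}+(s_n\ell_n)^{1/3}$. By (9), Jensen's inequality and the cubic condition, $E_j[\varepsilon_n/r_n]\to0$.

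Fix $z\in C_0$. For large $n$, $v_n\le s_n\ell_n\le s_n^3$, so Lemma 5, (6) and (7) give
$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2+K\varepsilon_n,$$
with $K$ depending on $z$. Since $\|w_n-p\|\le\|x_n-p\|$, we also have
$$\|w_n-z\|^2\le\|x_n-z\|^2+2\delta r_n\langle A^*m_n,z-p\rangle.$$
Combining these inequalities and using (12) with $i=0,1$, we get
$$\liminf_j\langle A^*E_j[r_nm_n],z-p\rangle\ge0,\qquad\liminf_j\langle A^*E_j[m_n],z-p\rangle\ge0.\tag{13}$$

Call $e\in H_2$ *normal* if $De=0$ and $\langle A^*e,z-p\rangle\ge0$ for all $z\in C_0$. By Lemma 4, the inequality then holds on $C$, in particular at $z=u_n$. Also, $De=0$ gives $\langle e,Aw_n\rangle=\langle e,b_n-r_nm_n\rangle$. Hence every normal $e$ satisfies
$$r_n\langle e,m_n\rangle\le\langle e,b_n-Ap\rangle+\|A^*e\|\,\|u_n-w_n\|.\tag{14}$$

**(vii) Case (C4): $E_j[r_nm_n]\rightharpoonup0$.** Let $e$ be a weak cluster point of this bounded sequence. It is normal by (10) and (13). Multiply (11) by $r_n$ and average. Since $r_n\to0$, this gives $\langle e,b-Ap\rangle\le0$ for all $b\in\operatorname{dom}M_{F_2}$, and so for every $b_n$. Averaging (14) along the same subsequence now gives $\|e\|^2\le0$.

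By (iii), $q\in EP(F_1)$ and $E_j[b_n]\rightharpoonup Aq$.

**(viii) Case (C4): $\bar m_j:=E_j[m_n]\to0$.** Otherwise $1/\|\bar m_j\|\to\vartheta\in[0,\infty)$ along a subsequence. By the spectral hypothesis, $\ker D$ is finite-dimensional and $D$ is bounded below on its orthogonal complement. Since $D\bar m_j\to0$, we may assume that $\bar m_j/\|\bar m_j\|$ converges *strongly* to a unit vector $e$. By (13), $e$ is normal.

Averaging (11) and dividing by $\|\bar m_j\|$ gives
$$\langle e,b-Ap\rangle\le\vartheta\langle m,b-Aq\rangle\quad\text{whenever }m\in M_{F_2}b.\tag{15}$$
Since $q\in EP(F_1)\cap\mathrm{Fix}(S)$, we have $\|y_n-q\|\le\|w_n-q\|$. So (5) and (7) give
$$2\delta r_n\langle m_n,b_n-Aq\rangle\le\|x_n-q\|^2-\|x_{n+1}-q\|^2+K\alpha_n.$$
Combine this with (14), and with (15) at $(b_n,m_n)$:
$$\langle e,m_n\rangle\le\frac{\vartheta}{2\delta}\,\frac{\|x_n-q\|^2-\|x_{n+1}-q\|^2+K\alpha_n}{r_n^2}+\|A\|\frac{\|u_n-w_n\|}{r_n}.$$
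By (10) and (12) with $i=2$, $\limsup_j\langle e,\bar m_j\rangle\le0$. But $\langle e,\bar m_j\rangle=(1+o(1))\|\bar m_j\|$ is positive and bounded away from zero along our subsequence, a contradiction.

Thus $\bar m_j\to0$, and (iii) gives $q\in\Gamma$. □

## 4. Counterexamples

In Lemma 9 and Theorems 10 and 11, $\delta=2/L$ and $A$ is given. Our examples have $F_1=0$, $B=I$, $\mu=\gamma=1$ and $f\equiv q$, where $q\in C$ is a unit vector. These data are allowed, with $\tau=1/2$ and $\beta=1/4$. Then $x^*=P_\Gamma q$ and
$$x_{n+1}=\alpha_nq+(1-\alpha_n)V_nx_n,\qquad V_n=\sigma_{s_n}P_CW_{r_n}.$$
Each $V_n$ is nonexpansive, so for arbitrary points $z_n$,
$$\|x_{n+1}-z_{n+1}\|\le(1-\alpha_n)\|x_n-z_n\|+\alpha_n\|q-z_{n+1}\|+\|V_nz_n-z_{n+1}\|.\tag{16}$$

**Lemma 9.** *Let $I_j$ be windows of mass $\nu$. For each $j$, let points $z_n$ be given for $n\in I_j\cup(I_j+1)$. Suppose that $\max_n\|z_n-q\|\to0$ as $j\to\infty$ and*
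$$\limsup_j\sum_{n\in I_j}\|V_nz_n-z_{n+1}\|<\nu.$$
*Then $x_n\not\to0$, whatever the starting point.*

*Proof.* If $x_n\to0$, then $\|x_n-z_n\|\to1$ uniformly on these index sets. Summing (16) over $I_j$ gives $\nu\le\sum_{I_j}\|V_nz_n-z_{n+1}\|+o(1)$, a contradiction. □

We use two building blocks. The first is a semigroup on the closed upper half-plane $\Pi\subset\mathbb C$:
$$R_\omega(t)(\rho e^{i\phi})=\rho e^{i(\phi-\omega t)_+},\qquad\rho\ge0,\quad0\le\phi\le\pi,\quad\omega>0.$$
It preserves moduli and does not increase angles between points, so it is nonexpansive. Its fixed point set is $[0,\infty)$, and
$$|\sigma_s(-1)-1|\le\frac{2\pi}{\omega s}.\tag{17}$$
For $0\le\psi\le\omega s$, the function $(\psi-\omega t)_+$ on $[0,s]$ has mean $\psi^2/(2\omega s)$ and mean square $\psi^3/(3\omega s)$. Taylor's formula at the mean gives
$$\left|\frac1s\int_0^se^{i(\psi-\omega t)_+}dt-e^{i\psi^2/(2\omega s)}\right|\le\frac{\psi^3}{6\omega s}.\tag{18}$$

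The second is, for orthogonal nonzero $a,a'\in H_2$, the bifunction
$$F_{a,a'}(b,y)=\|a\|^{-2}\big(\langle b,a\rangle\langle y,a'\rangle-\langle b,a'\rangle\langle y,a\rangle\big).$$
If $Q$ contains $0$ and a point $y\perp a$ with $\langle y,a'\rangle<0$, then
$$0\in EP(F_{a,a'})\subset\{b:\langle b,a\rangle\le0\}.\tag{19}$$
Every $F_2$ below is a continuous skew bilinear form. It therefore satisfies Assumption 1, and also the upper semicontinuity assumed in [4].

**Theorem 10.** *Let $L$ belong to the essential spectrum of $A^*A$. Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$, let $0<r_n\to0$, and let $s_n>0$ be arbitrary. Then there are data with $x^*=0$ for which $\{x_n\}$ converges strongly, from every starting point, to a unit vector outside $\Gamma$.*

*Proof.* Choose $n_1<n_2<\cdots$ with $r_n\le4^{-k}$ for $n\ge n_k$. Put $J_k=[n_k,n_{k+1})$ and $\epsilon_k=\min_{J_k}\alpha_n$. Choose $\omega_k$ with $2\pi/(\omega_ks_n)\le\epsilon_k$ on $J_k$.

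By Weyl's criterion, the orthogonal complement of any finite-dimensional subspace contains unit vectors $e$ with $\|A^*Ae-Le\|$ arbitrarily small. Choose such vectors successively, each orthogonal to its predecessors and to their images under $A^*A$. We obtain orthonormal vectors $q,q',e_1,e_1',e_2,e_2',\dots$ whose images under $A$ are nonzero and pairwise orthogonal, with
$$\|A^*Ae_k-Le_k\|\le L\epsilon_k/2.$$
In particular $\|Ae_k\|^2\ge L/2$.

Identify $\operatorname{span}\{e_k,e_k'\}$ with $\mathbb C$ so that $e_k=1$, and let $\Pi_k$ be its upper half-plane. Let $C$ be the Hilbert sum $\mathbb Rq\oplus\bigoplus_k\Pi_k$. Let $T(t)$ act as the identity on $\mathbb Rq$ and as $R_{\omega_k}(t)$ on $\Pi_k$. This is a nonexpansive semigroup; its orbits are continuous by dominated convergence.

Put $a=Aq$, $a'=Aq'$, $F_2=F_{a,a'}$ and
$$Q=\{y\in H_2:2^k\langle y,Ae_k\rangle\le\langle y,a'\rangle\le0\text{ for all }k\}.$$
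The point $-a'/\|a'\|^2-\sum_k2^{-k}Ae_k/\|Ae_k\|^2$ lies in $Q$, so (19) holds. For $x\in C$ we have $\langle Ax,a\rangle=\|a\|^2\langle x,q\rangle$. Thus $0\in\Gamma\subset\{x:\langle x,q\rangle\le0\}$, which gives $x^*=0$ and $q\notin\Gamma$.

For $n\in J_k$ let $z_n=q+2^{-k}e_k$. Since $2^{-k}/r_n\ge2^k$, every $y\in Q$ satisfies
$$F_2(a,y)+\frac1{r_n}\langle y-a,a-Az_n\rangle=\langle y,a'\rangle-\frac{2^{-k}}{r_n}\langle y,Ae_k\rangle\ge0.$$
As $a\in Q$, this means $T^{F_2}_{r_n}Az_n=a$. So $W_{r_n}z_n$ is within $2^{-k}\epsilon_k$ of the point $q-2^{-k}e_k\in C$. By (17), $\|V_nz_n-z_n\|\le2^{1-k}\alpha_n$. Now (16) gives
$$\|x_{n+1}-z_{n+1}\|\le(1-\alpha_n)\|x_n-z_n\|+3\cdot2^{-k}\alpha_n+\|z_{n+1}-z_n\|.$$
The middle term is $o(\alpha_n)$, the last term is summable, and $\sum\alpha_n=\infty$. By Xu's lemma [13], these facts imply $\|x_n-z_n\|\to0$. Hence $x_n\to q$. □

**Theorem 11.** *Let $L$ be an eigenvalue of $A^*A$, and let $I_j$ be windows. In each of the following cases there are data for which $x_n\not\to x^*$ from every starting point:*

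- *(N1) $\dim H_1\ge2$ and $\sup_j\sum_{I_j}1/s_n<\infty$;*
- *(N2) $r=0$, $L$ has multiplicity at least two, and $\sup_j\sum_{I_j}r_n^3/s_n<\infty$;*
- *(N3) $r=0$, $\operatorname{rank}A\ge3$, and $(\max_{I_j}r_n)^3\sum_{I_j}1/s_n\to0$.*

*Proof.* **(i) Case (N1).** Let $q$ be a unit eigenvector for $L$. Identify a plane containing $q$ with $\mathbb C$ so that $q=1$. Take $C=\Pi$, $S=R_\omega$, $Q=\{Aq\}^\perp$ and $F_2=0$. Then $\Gamma=\{0\}$ and $W_{r_n}q=-q$. By (17), Lemma 9 applies with $z_n=q$ once $\omega$ is large.

**(ii) Case (N2).** Identify a plane $X$ of eigenvectors for $L$ with $\mathbb C$. Take $q=1$, $C=\Pi$, $S=R_\omega$ with $\omega\ge1$, and $Q=AX$. For $x,y\in X$ put $F_2(Ax,Ay)=-L\langle ix,y\rangle$. This planar skew bifunction is also used in [7, Example 5.2]. We have $\Gamma=\{0\}$ and, for $x\in X$,
$$T_\rho^{F_2}Ax=A\big((1-i\rho)^{-1}x\big),\qquad W_\rho x=e^{2i\arctan\rho}x.$$

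On $I_j$ let $z_n=e^{i\phi_n}$, where $\phi_n=0$ at the left endpoint and
$$\psi_n=\phi_n+2\arctan r_n,\qquad\phi_{n+1}=\frac{\psi_n^2}{2\omega s_n}.$$
For large $j$ we have $r_n\le1/4$ and $s_n\ge1$ on $I_j$. Induction gives $\psi_n\le4\max_{k\in I_j}r_k\le1$ and $\phi_{n+1}\le\psi_n/(2s_n)$. In particular $z_n\to q$ uniformly.

Next, $\psi_n^3\le4\phi_n^3+32r_n^3$, and $\phi_{n+1}^3/s_{n+1}\le\psi_n^3/(8s_n)$ when $n,n+1\in I_j$. Summing gives $\sum_{I_j}\psi_n^3/s_n\le64\sum_{I_j}r_n^3/s_n$. By (18),
$$\sum_{I_j}\|V_nz_n-z_{n+1}\|\le\frac{11}{\omega}\sum_{I_j}\frac{r_n^3}{s_n}.$$
Lemma 9 applies for large $\omega$.

**(iii) Case (N3): the split step.** Let $e$ be a unit eigenvector for $L$. Diagonalize the form $\|Ax\|^2$ on a plane in $e^\perp$ on which $A$ is injective. This gives orthonormal vectors $q,q',e$ with nonzero, pairwise orthogonal images. Use them as coordinate vectors in their span $X$.

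Take $Q=\{y:\langle y,Ae\rangle\le0\}$ and $F_2=F_{Aq,Ae}$, so that (19) holds. For $x=(\xi,\zeta,t)$ and $b=A(\xi,\zeta,0)\in Q$,
$$F_2(b,y)+\rho^{-1}\langle y-b,b-Ax\rangle=(\xi-t/\rho)\langle y,Ae\rangle.$$
If $t\ge\rho\xi$, this is nonnegative on $Q$, so $T^{F_2}_\rho Ax=b$. Hence
$$W_\rho(\xi,\zeta,t)=(\xi,\zeta,-t)\qquad\text{if }t\ge\rho\xi.\tag{20}$$

**(iv) Case (N3): the semigroup.** We prescribe its orbits on a sequence of arcs of the unit sphere. For positive $h_k,\Phi_k,\epsilon_k<1$, put
$$\tilde c_k(\phi)=\Big(\sqrt{1-h_k^2},\,h_k\cos\phi,\,h_k\sin\phi\Big),\qquad c_k=O_k\tilde c_k,\qquad|\phi|\le\Phi_k.$$
Here $O_k$ is the rotation about the $q'$ axis with $O_ke=(\cos\epsilon_k)e+(\sin\epsilon_k)q$. Then
$$\langle c_k'(\phi),q\rangle=h_k\cos\phi\sin\epsilon_k>0,\qquad\langle c_k'(\phi),c_k(\chi)\rangle=h_k^2\sin(\chi-\phi).\tag{21}$$

We choose these numbers, speeds $\omega_k>0$, and a subsequence $J_k$ of the windows with the following properties. For all $l<k$ and all arguments in the ranges of the arcs,
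$$\omega_l\langle c_l'(\phi),c_k(\chi)\rangle>\omega_k,\qquad\langle c_k'(\chi),c_l(\Phi_l)\rangle>0,\qquad\langle e,c_k(\Phi_k)\rangle>0.\tag{22}$$
In addition,
$$\begin{gathered}h_k\sin(\Phi_k/2)=\max_{J_k}r_n,\qquad\omega_ks_n\ge4\ \text{ on }J_k,\\ h_k+\Phi_k+\epsilon_k|J_k|+\frac{\Phi_k^3}{\omega_k}\sum_{J_k}\frac1{s_n}<\frac1k.\end{gathered}\tag{23}$$

The choice is inductive, in this order.

1. Take $h_k<1/(2k)$ and $\omega_k$ so small that the first inequality of (22) holds for $\tilde c_k$ and all real $\chi$. This is possible by (21), since $\tilde c_k\to q$ uniformly as $h_k\to0$.
2. Take $J_k$ far out and define $\Phi_k$ by the equality in (23). Then $\Phi_k\le\pi h_k^{-1}\max_{J_k}r_n$, so (N3) gives (23) with $\epsilon_k=0$. For small $\Phi_k$, the vector $\tilde c_k'/h_k$ is uniformly close to $e$. So the second inequality of (22) holds for $\tilde c_k$, by the third inequality at the earlier stages. The third holds for $\tilde c_k$ because $h_k\sin\Phi_k>0$.
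3. Take $\epsilon_k>0$ small enough to preserve all the strict inequalities.

Consider the set of all pairs $(c_k(\phi),-\omega_kc_k'(\phi))$, together with the pairs $(z,0)$ for $z\in Z=\{0,q,c_1(\Phi_1),c_2(\Phi_2),\dots\}$. The two entries of each pair are orthogonal. Thus the set is monotone provided that
$$\omega_l\langle c_l'(\phi),c_k(\chi)\rangle+\omega_k\langle c_k'(\chi),c_l(\phi)\rangle\ge0\quad(l\le k)$$
and $\langle c_k'(\phi),z\rangle\ge0$ for $z\in Z$.

The displayed expression vanishes for $l=k$ by (21). It is positive for $l<k$ by (22), since $\|c_k'\|\le1$. The condition on $Z$ follows from (21) for $z=q$ and $z=c_k(\Phi_k)$. For the endpoints of later and earlier arcs it follows from the first and second inequalities of (22), respectively.

Extend this set to a maximal monotone operator $M$ on $X$. Let $S$ be its semigroup on $C=\overline{\operatorname{dom}M}$. By Lemma 4, $0,q\in\mathrm{Fix}(S)$ and
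$$T(t)c_k(\phi)=c_k\big(\min\{\phi+\omega_kt,\Phi_k\}\big).$$
By (19), $0\in\Gamma\subset\{x:\langle x,q\rangle\le0\}$, so $x^*=0$.

**(v) Case (N3): failure of convergence.** On $J_k$ let $z_n=c_k(\phi_n)$, where $\phi_n=\Phi_k$ at the left endpoint and
$$\phi_{n+1}=\Phi_k-\frac{(\Phi_k+\phi_n)^2}{2\omega_ks_n}.$$
By (23), $\phi_n$ stays in $[\Phi_k/2,\Phi_k]$, so (20) applies to $\tilde c_k(\phi_n)$ with $\rho=r_n$. Since $\|O_k-I\|\le\epsilon_k$, we get $\|W_{r_n}z_n-c_k(-\phi_n)\|\le2\epsilon_k$.

Apply (18) on the circle containing $c_k$, with $\psi=\Phi_k+\phi_n\le2\Phi_k$:
$$\|V_nz_n-z_{n+1}\|\le2\epsilon_k+\frac{2\Phi_k^3}{\omega_ks_n}.$$
The sum over $J_k$ is below $2/k$, and $z_n\to q$ uniformly. Lemma 9 applies. □

**Corollary 12.** *Let $\operatorname{rank}A\ge3$. Suppose that the parameters of Section 3 are regular in the following sense:*

- *$\{\alpha_n\}$ is nonincreasing and $K_0:=\sup_n(1/\alpha_{n+1}-1/\alpha_n)<\infty$;*
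- *$\{s_n\}$ is nondecreasing;*
- *$\{r_n\}$ is nonincreasing if $r=0$.*

*Then admissibility for $A$ at $\delta=2/L$ is as stated in the table of Section 1. No $\delta>2/L$ is admissible.*

*Proof.* Theorem 8 gives the sufficient conditions. Theorem 10 gives both entries "never", because $L$ lies in the essential spectrum whenever it is not an eigenvalue.

For the necessary conditions, let $I(N)=\{n:N\le n\le N+1/\alpha_N\}$. On this interval $\alpha_N/(1+K_0)\le\alpha_n\le\alpha_N$. Hence
$$\frac1{1+K_0}\le\sum_{I(N)}\alpha_n\le2,\qquad\sum_{I(N)}\frac1{s_n}\le\frac2{\alpha_Ns_N}.$$
So for any $N_j\to\infty$, a subsequence of the intervals $I(N_j)$ forms windows. If $\alpha_ns_n\not\to0$, we obtain (N1). If $r=0$, then $\max_{I(N)}r_n=r_N$. We then obtain (N2) when $L$ is multiple and $\alpha_ns_n/r_n^3\not\to0$, and (N3) when this ratio is unbounded.

For $\delta>2/L$, take $C=H_1$, $Q=\{0\}$, $F_1=F_2=0$, $T(t)=B=I$, $\mu=\gamma=1$ and $f=0$. Then $x_{n+1}=(1-\alpha_n)(I-\delta A^*A)x_n$. Choose $\lambda\in(2/\delta,L)$ and a nonzero $x_1$ in the spectral subspace of $A^*A$ for $[\lambda,L]$. Then $\|x_{n+1}\|\ge(1-\alpha_n)(\delta\lambda-1)\|x_n\|$, so $\|x_n\|\to\infty$. □

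## 5. Application

We apply Corollary 12 to power laws.

**Example 13.** Let $H_1=H_2=\ell^2$ and
$$\alpha_n=(n+1)^{-a},\qquad s_n=n^b,\qquad r_n=n^{-c},\qquad0<a\le1,\quad b>0,\quad c\ge0.$$
These parameters are regular. The three operators below all have $L=1$. For each of them, every $\delta\in(0,2)$ is admissible when $2c<a$, regardless of $b$. The step $\delta=2$ is admissible

- for $A=\operatorname{diag}(1/2,2/3,3/4,\dots)$ exactly when $c=0$;
- for $A=I$ exactly when $c=0$ and $b<a$;
- for $A=\operatorname{diag}(1,1,1/2,1/2,\dots)$ exactly when $b+3c<a$.

The last condition also governs the identity of $\mathbb R^d$ for $d\ge3$. Thus the choice $\delta=2$, $\alpha_n=1/(n+1)$, $s_n=n^{1/2}$, $r_n=n^{-1/10}$ is admissible for the identity of each of these spaces. For the identity of $\ell^2$, Theorem 10 gives a problem on which the same choice converges strongly to a point that is not a solution.

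## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] A. Moudafi, "Split monotone variational inclusions," *Journal of Optimization Theory and Applications*, vol. 150, pp. 275–283, 2011.

[3] K. R. Kazmi and S. H. Rizvi, "Implicit iterative method for approximating a common solution of split equilibrium problem and fixed point problem for a nonexpansive semigroup," *Arab Journal of Mathematical Sciences*, vol. 20, pp. 57–75, 2014.

[4] P. Zhou and G.-J. Zhao, "Explicit scheme for fixed point problem for nonexpansive semigroup and split equilibrium problem in Hilbert space," *Journal of Applied Mathematics*, vol. 2014, Article ID 858679, 2014.

[5] C. Byrne, Y. Censor, A. Gibali, and S. Reich, "The split common null point problem," *Journal of Nonlinear and Convex Analysis*, vol. 13, pp. 759–775, 2012.

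[6] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[7] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454, 2026.

[8] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[9] T. Shimizu and W. Takahashi, "Strong convergence to common fixed points of families of nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 211, pp. 71–83, 1997.

[10] Y. Kōmura, "Differentiability of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 21, pp. 375–402, 1969.

[11] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

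[12] W. Takahashi, "A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space," *Proceedings of the American Mathematical Society*, vol. 81, pp. 253–256, 1981.

[13] H. K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.
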